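# The Onset of Multi-Robot Gridlock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collision avoidance with decentralized control barrier functions (CBFs) can stall a few robots in deadlock. We prove that these local failures can stop almost an entire team, even when the robots cover a vanishing fraction of the floor. About $N$ unit-diameter robots receive uniformly random starts and goals in an empty $L\times L$ square. Each runs the standard CBF quadratic program, with barrier gain $\gamma\ge 20$ and no noise. Its set-point moves along the straight route to the goal and waits when the tracking error reaches $w$.

First, suppose that a blocked robot gives up once it is $\tau$ behind schedule, where $\log^2L\le w\le L^{o(1)}$ and $1\le\tau\le L^{o(1)}$. For $N=L^a$, the fraction of robots that arrive tends to one if $a<5/4$, and to zero if $5/4<a<2$. Second, suppose that robots never give up and $w\ge2$ is fixed. Then this fraction tends to zero whenever $L^{3/2}\ll N\ll L^2$. If we add any local, bounded-detour resolver for stalled groups of fewer than $m$ robots, $m\ge3$, it still tends to zero for $L^{2-1/(m-1)}\ll N\ll L^2$.

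## 1 Introduction

CBF-based quadratic programs (QPs) let each robot keep its own task controller and alter it only as much as safety requires [1, 2]. The price is that tasks may never finish. Grover, Liu and Sycara [3, 4] showed that symmetric encounters of two or three robots end in deadlock. They described deadlock as a balance of forces and gave a maneuver that resolves it for those two team sizes. Larger teams were left open because the number of deadlocked arrangements grows factorially.

For a large fleet, the quantity that matters most is the fraction of tasks that get done. A few stalled triples could be tolerated. But a stalled triple is also an obstacle, and the robots that it stops make it larger. We use the word *gridlock* for the outcome in which almost no robot arrives, and we ask:

1. How large can a team with random tasks be before deadlock affects more than a negligible fraction of it?
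2. What happens beyond that size?
3. Does resolving the deadlocks of small groups prevent gridlock?

Section 3 states the model. It uses the QP and the proportional law of [3], with a set-point that travels along the robot's route. The analysis has three parts.

1. **Before Gridlock** (Section 4). When blocked robots eventually give up, under the bounds on $w$ and $\tau$ above, almost all robots arrive if $N=L^a$ with $a<5/4$.
2. **During Gridlock** (Section 5). In the same model, almost none arrives if $5/4<a<2$. The transition therefore occurs at density $N/L^2\approx N^{-3/5}$.
3. **Gridlock Despite Resolution** (Section 6). Gridlock at vanishing density persists when no robot ever gives up, and also when a local resolver of bounded capacity is added.

A heuristic count explains the exponent. At density $\rho$, three-robot deadlocks form at rate $\rho^3$ per unit area. After time $t$, each has collected a pile of radius about $\rho t$. A route of length $t$ then meets about $\rho^3t\cdot\rho t\cdot t$ piles. With $t=L$, this number is of order one when $N=L^{5/4}$. The proofs make the count rigorous without knowing the shape of the piles.

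**Remark 1.** Most lemmas are accompanied by an informal explanation. Their proofs are collected in the appendix.

## 2 Prior Work

### 2.1 Prior Work on Deadlock in Avoidance Control

The decentralized QP is due to Wang, Ames and Egerstedt [2], who also observed its deadlocks. Our starting point is [3], whose equilateral three-robot deadlock is the nucleus of the piles above. The stability of undesired equilibria of CBF filters is studied in [5, 6]. Modified controllers that address deadlock appear in [7, 8, 9]. A set-point that waits for a lagging robot is a standard path-following device [10].

These works analyze individual equilibria or design ways out of them. We know of no earlier theorem that locates the collapse of throughput in a large random team using this QP.

### 2.2 Prior Work on Jamming and Growth

The closest rigorous result concerns the Biham–Middleton–Levine lattice traffic model [11], in which all cars get stuck at sufficiently high density [12]. Our results concern continuous motion at density tending to zero.

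Several ideas are borrowed. Takeover by rare growing nuclei is familiar from bootstrap percolation [13]. Growth by particles arriving along straight lines is ballistic aggregation [14]. Our upper bound on growth adapts the path counting of Kesten [15].

## 3 Avoidance Control with CBFs: Review and Model

The safety distance is $1$, and $h_{ij}=|p_i-p_j|^2-1$. Robot $i$ has dynamics $\dot p_i=u_i$ in the plane, a set-point $r_i$, and a tracking error $E_i=r_i-p_i$. As in [3],

$$
u_i=\arg\min_u |u-kE_i|^2\quad\text{subject to}\quad (p_j-p_i)\cdot u\le\frac\gamma4h_{ij}\quad\text{for all }j\ne i. \tag{1}
$$

The gains $k>0$ and $\gamma\ge20$ are fixed. The bound on $\gamma$ ensures that a cruising robot brakes only when another is close.

**Tasks.** The start–goal pairs $(s_i,g_i)$ form a uniform Poisson process on $[0,L]^2\times[0,L]^2$ with mean number $N$. Put $\rho=N/L^2$ and $n=1/\rho$. A task is discarded if another start lies within distance $2$ of its start. This affects an expected fraction $O(\rho)$. Every other task gets a robot with $p_i(0)=s_i$.

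The *schedule* of a task is $z_i(t)=s_i+tv_i$, where $v_i=(g_i-s_i)/L$. Its *route* is the segment from $s_i$ to $g_i$. The set-point is $r_i=z_i(\sigma_i)$, where $\sigma_i(0)=0$ and

$$
\dot\sigma_i=\chi(|E_i|)\,\bigl(1+\min\{\ell_i,1\}\bigr),\qquad \ell_i=t-\sigma_i,\qquad \chi(x)=\min\{1,(w-x)_+\}. \tag{2}
$$

Here $w\ge2$, and $\ell_i\ge0$ is the *lateness*. The set-point waits when the error approaches $w$, and makes up lost time afterwards. Its speed is below $3$.

**Definition 1.** Robot $i$ *arrives* when $\sigma_i=L$, and is then removed. It *halts* at the first time when $\ell_i\ge\tau$ and another robot is within distance $3/2$. A halted robot stays where it is forever. If $\tau=\infty$, nobody halts. A robot that has neither arrived nor halted is *active*. The *throughput* $\Phi$ is the number of robots that ever arrive, divided by $N$.

Two robots are *linked* if their distance is at most $3/2$. A *cluster* is a connected component under links. No third robot can touch the segment joining two linked robots.

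**Lemma 1.** The closed loop has a unique solution, and $\dot h_{ij}\ge-\gamma h_{ij}$. Every active robot satisfies the following.

- (a) $E\cdot u\ge|u|^2/k$ and $|E|\le w$. Robots farther away than $R_0=5+4kw/\gamma$ do not affect its input.
- (b) If it has no link, then $\frac{d}{dt}|E|\le3-\min\{4,k|E|\}$.
- (c) With $e=v/|v|$ and $t\ge t'$, we have $e\cdot(p(t)-p(t'))\ge e\cdot E(t')-|E(t')|$.

**Intuition:** A robot stays in a lane of half-width $w$ around its route. Once it has reached a point of the route unhindered, it never falls back behind that point.

When $\tau=\infty$, a robot that never arrives is asymptotically deadlocked. Indeed, (a) gives $\frac d{dt}|E|\le|\dot r|-|u|^2/(kw)$. So $\int|u|^2dt<\infty$ and $|E|$ converges, and (2) forces the limit to be $w$.

**Probabilistic conventions.** Limits are taken as $L\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C$ do not depend on $L$.

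For each $t$, the pairs $(z_i(t),v_i)$ form a Poisson process with density at most $\rho$, and $|v_i|\le\sqrt2$. The density equals $\rho$ when $t\le L$, $|v|\le\eta$, and the position is in the square at distance at least $\eta L$ from its boundary.

Given a small $\eta>0$, a task is *interior* if both of its endpoints are at least $2\eta L$ from the boundary and its route has length at least $3\eta L$. The other tasks make up an expected fraction $O(\eta)$.

We use the Mecke formula [16, Theorem 4.4]. It says that the expected sum of a nonnegative function over tuples of distinct Poisson points equals the integral, over tuples, of its expectation with the tuple added to the process. We also use one consequence. Let $X$ count tuples, possibly with labels, that satisfy a deterministic condition. Suppose that when one such tuple is added, the expected number of counted tuples sharing a point with it is at most $C$. Then

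$$
\operatorname{Var}X\le C\,\mathbb EX. \tag{3}
$$

## 4 Before Gridlock

The following assumption holds throughout Sections 4 and 5.

**Assumption 1.** $N=L^a$ for a fixed $a\in(0,2)$, with $\log^2L\le w\le L^{o(1)}$ and $1\le\tau\le L^{o(1)}$.

**Theorem 1 (Free Flow).** Under Assumption 1, if $a<5/4$ then $\Phi\to1$ in probability.

We first show that isolated pairs pass each other. We then trace every halt back to a rare coincidence in the schedules.

Call a robot *calm* at time $t$ if

$$
\ell\le L^{-100}\quad\text{and}\quad \bigl|E-(1-e^{-kt})v/k\bigr|\le L^{-99}.
$$

All robots start calm. Fix $H=C_0(w+\tau)$ with $C_0$ sufficiently large.

**Lemma 2.** Every active robot is within $w+2\tau+2$ of its schedule. It becomes calm after time $H$ with no robot within $R_0$. It stays calm as long as (1) does not alter its nominal input.

**Lemma 3.** Let robots $i,j$ be calm at time $t_0$, and let the line $\{z_j(t)-z_i(t):t\in\mathbb R\}$ miss the origin by at least $L^{-20}$. As long as no third robot comes within $R_0$ of them, their errors are $O(\log L)$ and neither halts.

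**Intuition:** The head-on deadlock of two robots is unstable. A very small offset separates them in logarithmic time.

Fix $\varepsilon\in(0,1/100)$ and put

$$
T=n^{4/3-\varepsilon},\qquad \Lambda=n^{1/3},\qquad R=n^{1/3+\varepsilon/4}.
$$

Also put $W_0=R_0+2(w+2\tau+2)$ and $W=W_0+3H$, so that $W=n^{o(1)}$. Active robots within $R_0$ of each other have schedules within $W_0$.

Two tasks have an *encounter* if the interval $I=\{t\in[0,T]:|z_i(t)-z_j(t)|\le W\}$ is nonempty. Its *track* is $z_i(I)\cup z_j(I)$.

**Definition 2.** A point $z_i(t)$ with $t\in[0,T]$ is a *source* in either of two cases:

- $t$ is an integer, and two other schedules are within $2W$ of it at time $t$;
- $t$ is a multiple of $\Lambda$, and another schedule $z_j$ with $|v_j-v_i|\le1/\Lambda$ is within $2W$ of it at time $t$.

Sources depend only on the tasks. Since $\Lambda^{-3}=\rho$, their expected number per unit area is at most

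$$
CT\rho^3W^4+C(T/\Lambda)\rho^2W^2\Lambda^{-2}\le CT\rho^3W^4. \tag{4}
$$

**Lemma 4.** W.h.p., every robot that halts by time $T$ does so within distance $R$ of a source.

**Intuition:** A halt away from all sources must be caused by an earlier halt. Each step of such a chain needs a new robot to come by, so the chain advances slowly.

*Proof of Theorem 1.* Since $n=L^{2-a}$ and $a<5/4$, we can choose $\varepsilon$ so that $T\ge2L$. By Lemma 2 and its proof, lateness never exceeds $\tau+1$, so every robot has arrived or halted by time $T$.

The number of schedules meeting a given disc of radius $2R$ during $[0,T]$ is Poisson with mean at most $C\rho RT$. By Poisson tail bounds, w.h.p. it is at most $2C\rho RT$ for all such discs with integer centers within $3L$ of the origin.

By (4) and Markov's inequality, w.h.p. at most $L^2T\rho^3n^{\varepsilon/2}$ sources lie in that region. Lemma 4 now bounds the number of halted robots by

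$$
CN\rho^3T^2R\,n^{\varepsilon/2}=CNn^{-5\varepsilon/4}=o(N).
$$

The number of robots is $(1+o(1))N$ w.h.p. ∎

**Takeaway:** Below $L^{5/4}$, the piles are too few and too small to matter to a typical robot.

## 5 During Gridlock

**Theorem 2 (Gridlock).** Under Assumption 1, if $5/4<a<2$ then $\Phi\to0$ in probability.

The proof has three steps.

1. Robots that converge on a point in a nearly regular pattern lock together (Lemma 5).
2. This happens beside almost every route, at a place that has a steady supply of passing robots (Lemma 6).
3. The locked group grows into a wall across the route (Lemma 7).

All three steps take place by time $T$, while Lemma 4 is in force. We need no information about the congested motion that follows.

### 5.1 Formation of a Locked Group

Let $e_1,\dots,e_m$ be equally spaced unit vectors, with $m\ge3$. We say that $m$ tasks form an *$m$-seed at $(z,t_0)$* if

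$$
|z_j(t_0)-z-me_j|\le\iota,\qquad |v_j+v_0e_j|\le\iota\qquad(j=1,\dots,m).
$$

The next lemma also applies to fixed $w\ge2$ with $\tau=\infty$.

**Lemma 5.** Fix $m\ge3$, $\delta\in(0,1/10]$ and $0<v_0\le\min\{1/100,k/4\}$. There are $\iota,t_*>0$, independent of $w$ when $w$ is large, with the following property for all sufficiently large $t_0\le L/2$.

Suppose that the robots of an $m$-seed are calm at $t_0$, and that no other robot comes within $R_0$ of them during $[t_0,t_0+t_*]$. Then from time $t_0+t_*$ on they stay within $\delta$ of the vertices of the regular unit-side $m$-gon with center $z$ and vertex directions $e_j$, in either of these cases:

- (i) $\tau=\infty$, and the other robots move in any way that obeys their constraints in (1);
- (ii) Assumption 1 holds, $m=3$, and no other robot comes within $R_0$ of an active member of the seed.

**Intuition:** The gaps inside the polygon close at the fastest rate that the barrier allows. No outsider can close its own gap faster, so no outsider gets near enough to matter. Exact symmetry is not needed.

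### 5.2 Sites Beside a Route

Choose $\varepsilon$ so that $n^{4/3+3\varepsilon}=o(L)$. Fix a small $\eta$, and apply Lemma 5 with $m=3$, $\delta=1/10$ and $v_0\le\eta/2$. Put $d=(\rho T)^{1-\varepsilon}$.

Fix an interior task, which we call *tagged*, and a unit normal $\nu$ to its route. Take $\lfloor\eta L\rfloor$ points $x$ at unit spacing in the middle third of the route. A *site* consists of:

- a point $z=x-h\nu$, with $h$ an integer in $[d,2d]$;
- an integer $t_0\in[T/4,T/3]$;
- a $3$-seed at $(z,t_0)$.

A source is *foreign* to the site if it involves a task outside the seed. A task is *usable* if it is not discarded and the segment $z_i([0,T])$ stays more than $11R$ from every foreign source.

We next specify the robots that will enlarge the seed. Put $M=\lceil10^5w^2\rceil$, and fix an integer $J$ with $2^{-J}<\varepsilon$. Divide $[T/2,T]$ into $M+J$ equal windows.

A *class* is specified by a window, an arc of directions and an interval of offsets. It consists of the tasks such that:

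- the speed is in $[v_0/2,v_0]$ and the heading is in the arc;
- the signed distance of the route's line from $z$ is in the interval;
- the schedule is closest to $z$ during the middle third of the window.

We use the following classes.

- In each of the first $M$ windows, take all combinations from a cover of the circle by arcs of length $10^{-5}/w$ and a cover of $[-101w,101w]$ by intervals of length $1/200$.
- In window $M+j+1$, for $0\le j<J$, take four classes. The heading is within $5^\circ$ of $-\nu$ rotated by $+30^\circ$ or by $-30^\circ$. The interval is $[0.1d_j,0.3d_j]$ or its negative.

Here $d_0=100w$ and $d_{j+1}=c_1(\rho Td_j/M)^{1/2}$, with $c_1$ a small constant. Thus

$$
d_j=(\rho T)^{1-2^{-j}}n^{o(1)}. \tag{5}
$$

A site is *clean* if:

- (C1) its three seed tasks are usable;
- (C2) every encounter whose track meets the disc $B(z,10R)$ is between two seed tasks;
- (C3) in every class, the number of usable tasks is at least half the mean size of the class.

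**Lemma 6.** If an interior task is added to the Poisson process, then w.h.p. it has a clean site, uniformly over interior tasks.

**Intuition:** The route is long enough to have many sites beside it. Before time $T$, trouble is still so sparse that a typical site is unaffected by any other.

### 5.3 Growth of a Wall

**Lemma 7.** Suppose that the conclusion of Lemma 4 holds and that a site is clean. By time $T$, its seed belongs to a linked, connected set of halted robots in $B(z,2R)$ that extends more than $w$ beyond the tagged route on both sides.

**Intuition:** Every pile has a pocket that catches a well-aimed robot, so a small pile grows. Once the pile is wider than a lane, it stops every robot whose lane it spans. Those robots take up area, which forces the pile to widen further.

*Proof of Theorem 2.* Suppose that the conclusion of Lemma 4 holds and that an interior task has a clean site. At time $T$ its robot has advanced at most $2T+w=o(L)$, so it has not reached the wall of Lemma 7. It can neither leave its lane nor cross a link. Hence it never arrives.

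By Lemma 6 and the Mecke formula, the expected number of interior tasks without a clean site is $o(N)$. So $\Phi\le C\eta$ w.h.p., with $C$ an absolute constant. Since $\eta$ is arbitrary, the theorem follows. ∎

**Takeaway:** The exponent $5/4$ is sharp. Above it, nearly every robot is lost although nearly all of the floor is empty.

## 6 Gridlock Despite Deadlock Resolution

One might blame Theorem 2 on the rule that blocked robots give up, or hope to avoid it by resolving deadlocks of two and three robots. We now set $\tau=\infty$, fix $w\ge2$, and allow a resolver.

**Definition 3.** A *resolver of capacity $m-1$* is a deterministic, measurable modification of the inputs, with (2) unchanged, that gives well-defined trajectories and has three properties.

- (R1) *Safety and bounded detours.* All inputs satisfy the constraints in (1), speeds are bounded by a constant, and $|E_i|\le2w$.
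- (R2) *Locality.* The dynamics commute with translations. There is a constant $R_1\ge R_0$ such that, if two teams run separately stay more than $R_1$ apart up to some time, then running them together gives the same trajectories up to that time.
- (R3) *Capacity.* A robot follows (1) until it first belongs to a cluster of fewer than $m$ robots in which some error is at least $w-1$.

Within these limits the resolver may use memory and communication. Making no modification at all satisfies the definition for every $m$.

**Theorem 3.** Fix $m\ge3$ and $w\ge2$, and let $\tau=\infty$. For every resolver of capacity $m-1$, we have $\Phi\to0$ in probability whenever

$$
N/L^{2-1/(m-1)}\to\infty\quad\text{and}\quad N/L^2\to0.
$$

Thus the unmodified QP gridlocks for $L^{3/2}\ll N\ll L^2$. With a resolver for two and three robots, it gridlocks for $L^{5/3}\ll N\ll L^2$.

The proof builds a wall from a fixed number of robots within a small fraction of the time $n$. Put

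$$
q_1=(0,0),\qquad q_2=(1,0),\qquad q_{l+2}=q_l+(1/2,\sqrt3/2).
$$

Take the first $M'=20\lceil w\rceil$ of these points. They form a strip in which $q_l$ is at distance $1$ from $q_{l-1}$ and $q_{l-2}$. Attach a regular $m$-gon below the edge $q_1q_2$. Let $f_l$ be the unit vector from $q_l$ toward the midpoint of $q_{l-1}q_{l-2}$.

Given an interior task, move this figure rigidly so that the strip is perpendicular to the route and centered at one of $\lfloor\eta L\rfloor$ unit-spaced points in its middle third. Fix a small $\theta>0$, and divide $[0,\theta n]$ into $M'$ equal windows. A *pattern* consists of such a placement, together with:

- an integer $t_0$ in the middle third of the first window, and an $m$-seed at time $t_0$ for the polygon;
- for each $3\le l\le M'$, a task with velocity within $\iota$ of $v_0f_l$ whose schedule passes within $\iota$ of $q_l$ during the middle third of window $l$.

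Run the pattern and the tagged robot as one team, and all remaining tasks as another. The pattern is *undisturbed* if the two teams stay more than $R_1$ apart during $[0,\theta n]$, and no start of one is within distance $2$ of a start of the other.

**Lemma 8.** There are $v_0\le\eta/2$ and $\iota>0$ such that, for large $L$, a task with an undisturbed pattern never arrives.

**Intuition:** The polygon is too large for the resolver. Each later robot settles in the notch between its two predecessors and can never back out.

*Proof of Theorem 3.* Let $X$ count the patterns of a given interior task. There are of order $L\cdot\theta n$ choices of placement and time. For each choice, the mean number of seeds is of order $\rho^m$, and the mean number of candidates for each later robot is of order $\rho\theta n=\theta$. Hence

$$
\mu=\mathbb EX\ge c(\eta,\theta)L\rho^{m-1}\to\infty.
$$

The value $\mu$ is the same for all interior tasks.

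Consider a task that belongs to a given pattern. If it is a later robot of a second pattern, its line crosses the route at a definite angle, which leaves $O(1)$ placements. Each placement carries $O(1)$ patterns in expectation, even with the given pattern added. If the task is in the seed of a second pattern, there are $O(n)$ choices of placement and time, and only $O(1)$ if that seed contains two of the given tasks. Each missing seed member costs a factor $O(\rho)$. So the expected number of overlapping patterns is bounded, and (3) gives $\mathbb P(X<\mu/2)\to0$.

Now count disturbed patterns, summed over all tagged tasks. In the Mecke formula, the remaining tasks form an independent Poisson process. Fix their trajectories, and translate the tagged task and its pattern together by a vector $x$.

For a given robot from each team, the vectors $x$ that bring the two within $R_1$ lie in the $R_1$-neighborhood of a curve of length at most $C\theta n$. This set has area at most $C(1+\theta n)$. Including conflicts between starts, the expected area of bad translations is at most $CN(1+\theta n)$.

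Tagged tasks have density at most $\rho$ and bounded velocities. So the expected total number of disturbed patterns is at most

$$
C\rho\,\mu\,N(1+\theta n)=C\mu N(\rho+\theta),
$$

where $C$ does not depend on $\theta$.

An interior task with no undisturbed pattern has either $X<\mu/2$ or at least $\mu/2$ disturbed patterns. Lemma 8 therefore gives $\limsup\mathbb E\Phi\le C\theta+O(\eta)$. Let $\theta\to0$ and then $\eta\to0$. ∎

**Takeaway:** No resolver covered by Definition 3 makes any fixed density sustainable, since gridlock already occurs along densities tending to zero.

## 7 Conclusions

For route-following robots under the decentralized CBF-QP, rare local deadlocks grow until they block almost everyone. When blocked robots give up as in Assumption 1, throughput falls from one to zero at $N=L^{5/4+o(1)}$. When they never give up, gridlock still occurs at vanishing density, and local resolvers of bounded capacity do not remove it.

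Two limits should be stated. First, we have not proved that the exponents of Theorem 3 are sharp. We expect $5/4$ to be the threshold for the unmodified QP when $\tau=\infty$ and $w$ is as in Assumption 1. Proving this requires control of piles that stand for a long time and then dissolve. Second, our walls work because the waiting set-point keeps each robot near its route. The case in which the set-point sits at the final goal from the start, as in [3], remains open.

## Appendix

### A.1 Proof of Lemma 1

A neighbor at distance $D$ limits the speed toward it to $\beta(D)=\gamma(D^2-1)/(4D)$, which increases with $D$. At a strictly safe state, $u=0$ is strictly feasible, so the minimizer is continuous.

Two active constraints cannot have opposite normals, since $\beta>0$. They cannot have equal normals, since the two neighbors would then coincide. By the KKT conditions, the minimizer is locally a continuous selection from finitely many smooth expressions, each using at most two independent constraints. It is therefore locally Lipschitz.

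Adding the two constraints of a pair gives $\dot h_{ij}\ge-\gamma h_{ij}$, so strict safety persists. There are finitely many arrivals and halts. With the bounds below, this gives a unique global solution.

(a) The input is the projection of $kE$ on a convex set containing $0$. Hence $kE\cdot u\ge|u|^2$. It follows that

$$
\tfrac d{dt}|E|\le|\dot r|\le3\chi(|E|),
$$

so $|E|\le w$ and $|u|\le kw<\beta(R_0)$.

(b) Since $\beta(3/2)>4$, the feasible set contains the disc of radius $4$. So $|kE-u|\le(k|E|-4)_+$, which gives $E\cdot u\ge|E|\min\{4,k|E|\}$.

(c) We have $|E(t)|\le|E(t')|+e\cdot(r(t)-r(t'))$. Substitute this into

$$
e\cdot(p(t)-p(t'))\ge e\cdot(r(t)-r(t'))+e\cdot E(t')-|E(t)|.\qquad∎
$$

### A.2 Proof of Lemma 2

An active robot with $\ell\ge\tau$ has no link. By Lemma 1(b), within one time unit its error is at most $w-1$, and then $\ell$ decreases. So $\ell\le\tau+1$, which gives the first claim.

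If the nominal input is unaltered, then $\dot E=\dot\sigma v-kE$. After one time unit $|E|\le w-1$, and so $\dot\ell=-\min\{\ell,1\}$. The deviation $F=E-(1-e^{-kt})v/k$ then satisfies $\dot F=\min\{\ell,1\}v-kF$. These two equations give the other claims. ∎

### A.3 Proof of Lemma 3

If one robot arrives, the other is alone and the claim is immediate from then on. So assume both are present. We work up to the first time that an error reaches $w-1$. Until then both latenesses stay below $L^{-100}$.

Choose coordinates in which

$$
\Delta r=r_j-r_i=(b,y(t))+O(L^{-99}),\qquad b\ge L^{-20},\qquad 0<\dot y\le3.
$$

Let $x=p_j-p_i$. The KKT conditions give

$$
\dot x=k(\Delta r-x)+\mu x,\qquad\mu\ge0. \tag{6}
$$

Initially $x=(b,y-\lambda\dot y)+O(L^{-98})$ for some $\lambda\in[0,1/k]$. By (6), $x_1\ge b/2$ at all times, and $x_2\le y+1/2$ as long as $y\le-1$. So whenever $|x|\le3/2$, we have $b\le3$ and $y\ge-2$.

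**Step 1: a bound on the errors.** Let $Y(t)$ be $1$ plus the largest value of $y_+$ at times up to $t$ when $|x|\le3/2$, with $Y=1$ if there is no such time. Put $V=|E_i|^2+|E_j|^2$. We claim that $V\le CY^2$.

When $|x|>3/2$, Lemma 1(b) shows that $V$ decreases if it exceeds a constant.

When $|x|\le3/2$, we have $|E_j-E_i|=|\Delta r-x|\le CY$. An unconstrained robot has $E\cdot u=k|E|^2$. A constrained robot has $E\cdot u\ge k|E^\perp|^2$, where $E^\perp$ is the component perpendicular to $x$. If both are constrained, their components along $x$ have opposite signs, so both are at most $CY$ in size. In every case,

$$
\tfrac12\dot V\le C\sqrt V-k(V/4-CY^2).
$$

Since $Y$ is nondecreasing, the claim follows.

**Step 2: a bound on $Y$.** If $b>3$, then $Y=1$. The same is true if $y(t_0)$ exceeds a large constant, because (6) then keeps $x_2>3/2$.

Otherwise, consider the times when $y\ge1$. Step 1 gives $|x|\le Cy$. While $\xi=x_2/x_1\le0$, equation (6) gives

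$$
\dot\xi=\frac{k(\Delta r_2-\xi\,\Delta r_1)}{x_1}\ge\frac{k\,\Delta r_2}{|x|}\sqrt{1+\xi^2}\ge c\sqrt{1+\xi^2}.
$$

At the first such time, $|\xi|\le CL^{20}$. So $x_2\ge0$ after a further time $O(\log L)$.

From then on, $\dot x_2\ge k(\Delta r_2-x_2)$. A bounded time after $y\ge3$ also holds, $x_2$ exceeds $3/2$ permanently. Thus $Y=O(\log L)$. The errors are $O(\log L)$ and never reach $w-1$, so neither robot halts. ∎

### A.4 Proof of Lemma 4

Consider an encounter with relative speed $u$. Call it *slow* if $u\le1/\Lambda$. If it is not slow, call it *long* when $u\le\frac12\max\{|v_i|,|v_j|\}$, and *short* otherwise.

The encounter lasts at most $2W/u$. So a short track has diameter at most $5W$, and a long track has diameter at most $4W\Lambda$. In a long encounter both speeds are at least $u$.

**Step 1: three events that hold w.h.p.**

(G1) *Every pair satisfies the offset condition of Lemma 3.* The expected number of exceptions is at most $CN\rho L\cdot L^{-20}\to0$.

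(G2) *There are no $q=\lceil\Lambda\rceil$ distinct tasks and integer times $T\ge t_1\ge\dots\ge t_q\ge0$ with $|z_{l+1}(t_{l+1})-z_l(t_l)|\le20W$ for all $l$.* There are at most $(CT/q)^q$ choices of times. So the expected number of such sequences is at most

$$
N(CT/q)^q(C\rho W^2)^{q-1}\le Nn\cdot n^{-\varepsilon q/2}\to0.
$$

(G3) *For some constant $K$ and every disc of radius $R$, at most $K$ tasks take part in long encounters whose tracks meet the disc.* It is enough to check polynomially many discs of radius $2R$.

By rounding times to integers, the expected number of encounters with track meeting a disc of radius $O(R)$ is at most

$$
CT\rho^2R^2W^2=n^{-\varepsilon/2+o(1)}. \tag{7}
$$

So for a large constant $K_1$, w.h.p. no disc has $K_1$ such encounters between disjoint pairs.

A task of speed $s$ spends time $O(R/s)$ near the disc. Its number of long-encounter partners there is Poisson with mean at most $C(R/s)\rho W^2s^2\le n^{-1/2}$. So for a large constant $K_2$, w.h.p. no task has more than $K_2$ partners at any disc. A maximal family of disjoint pairs now gives (G3), with $K=2K_1(K_2+1)$.

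**Step 2: the cause of a halt.** Let robot $i$ halt at position $x$ at time $t\le T$. We claim that one of the following holds:

- (a) $x$ is within $8W$ of a robot that halted strictly earlier;
- (b) $x$ is within $6W\Lambda$ of a source;
- (c) $x$ is within $6W\Lambda$ of a robot that halted strictly earlier, and $i$ has a long encounter whose track passes within $W$ of $x$.

At time $t$, robot $i$ is linked to some robot $j$. If $j$ halted earlier, then (a) holds. Otherwise $i$ and $j$ are in an encounter. If it is slow, the last multiple of $\Lambda$ up to $t$ gives a source, and (b) holds.

In the remaining case, let $t'$ be the first time that the two schedules are within $W_0$. The interval $[\max\{0,t'-H\},t]$ lies inside the encounter. If no third robot came within $R_0$ of $i$ or $j$ during this interval, then both would be calm at $t'$ by Lemma 2. Lemma 3 would then exclude the halt.

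So there is such a third robot. If it was active at that moment, or halted only at time $t$, there is a source within distance $2$ of the track. This gives (b). Otherwise it halted before $t$ and stands within $W$ of the track. This gives (a) for a short encounter and (c) for a long one.

**Step 3: tracing back.** Starting from $x$, follow steps (a) and (c) to earlier halted robots until (b) holds. The chain is finite.

While the chain stays in $B(x,R/2)$, it uses at most $K$ steps of type (c), by (G3). Each run of type (a) contains fewer than $q$ robots, by (G2). Its total displacement is therefore at most $CKW\Lambda=o(R)$. So it never leaves that disc, and a source lies within $R$ of $x$. ∎

### A.5 Proof of Lemma 5

**Approach.** First take exactly symmetric data, with $E_j=v_j/k$ and $\ell_j=0$, and ignore arrivals and halts. By uniqueness, the robots remain on their axes at a common distance $\varrho$ from $z$.

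A neighbor at distance $D$ bounds the inward speed by $\frac\gamma2\varrho(1-D^{-2})$. Adjacent robots give the smallest bound. It is positive until their distance is $1$.

The set-points keep advancing while the errors are below $w$. So the side of the polygon tends to $1$ and the errors tend to $w$. If $\chi$ is replaced by $1$, the side still tends to $1$ and the errors tend to infinity. This second system agrees with the true one on any fixed time interval when $w$ is large, and nobody halts in that interval.

Given a small $\delta'$, choose $t_*$ so that at time $t_0+t_*$ the symmetric robots are within $\delta'/2$ of the vertices and their errors exceed $3/4$. By continuous dependence, for small $\iota$ the actual robots are then within $\delta'$ of the vertices. Their errors exceed $2/3$. Their errors and headings make angles at most $\delta'$ with the inward axes.

**Locking.** Measure time from $t_0+t_*$. For each robot, let $u^\circ$ be the velocity that makes both adjacent constraints equalities. Its size is at most a constant times the larger of the two adjacent values of $h$.

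As long as positions have changed by $O(\delta')$, the vector $kE-u^\circ$ lies strictly inside the cone spanned by the directions to the two neighbors. Further advance of the set-point preserves this. By the KKT conditions, $u^\circ$ solves (1) provided that it satisfies the remaining constraints.

In case (i), as long as all $m$ robots use $u^\circ$, adjacent pairs satisfy $\dot h=-\gamma h$. Hence $|u^\circ|\le C\delta'e^{-\gamma t}$. Every other pair containing a seed robot starts with $h\ge1/2$, and so has $h\ge\frac12e^{-\gamma t}$. Its constraint allows speed at least $ce^{-\gamma t}$. For small $\delta'$, these constraints never become active.

In case (ii), there are no remaining constraints that matter. Both values of $h$ at an active robot decay at rate at least $\gamma/2$, whether or not its neighbors have halted.

In both cases each robot moves a total distance $O(\delta')$, which is less than $\delta/2$ for small $\delta'$. Its set-point stays within $w$ of it, so it never arrives. ∎

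### A.6 Proof of Lemma 6

Let $X$ be the number of sites. Then

$$
\mathbb EX\ge cL\,d\,T\rho^3\ge cLn^{-4/3-3\varepsilon}\to\infty.
$$

Add the seed of one site to the process. The expected number of sites sharing exactly one task with it is $O(T\rho^2)=o(1)$. The expected number sharing at least two is $O(1)$, since two seed schedules are at bounded distance only for a bounded time. By (3), $X\ge\mathbb EX/2$ w.h.p.

By the Mecke formula and Markov's inequality, it remains to show that an added site is clean with probability $1-o(1)$, uniformly over sites.

**Usability.** Regard as fixed the tagged task, the seed, and possibly one member of a class. Three observations apply during $[0,T]$.

- The tagged schedule is at distance of order $L$ from the other fixed schedules.
- Two seed schedules are within $4W$ only at times $t_0+O(W)$.
- At those times, the class member is at distance at least $cT$ from the seed. So it can approach a seed schedule only with relative speed at least $c$.

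Hence the fixed tasks alone create no foreign source, and any two of them are within $4W$ for a time $O(W)$.

Consider the foreign sources within $11R$ of one fixed schedule segment.

- Those involving no fixed task have expected number at most $CT\rho^3W^4\cdot RT=n^{-7\varepsilon/4+o(1)}$, by (4).
- Those involving one fixed task have expected number at most $CT\rho^2W^4$.
- Those involving two have expected number at most $C\rho W^3$.

The probability of being discarded is $O(\rho)$. So a fixed seed task or class member is unusable with probability at most $n^{-\varepsilon}$. In particular, (C1) holds w.h.p.

**Encounters.** Encounters of two Poisson tasks near $z$ are excluded w.h.p. by (7). Those between a seed task and a Poisson task have expected number at most $CR\rho W^2=o(1)$. This proves (C2).

**Classes.** The size of a class is Poisson. Its mean is a constant times $\rho$ times the product of the lengths of its window, arc and interval. This is at least $n^{1/3-\varepsilon-o(1)}$.

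The size is at least three quarters of the mean, except with superpolynomially small probability. By the Mecke formula and Markov's inequality, the number of unusable members exceeds a quarter of the mean with probability at most $4n^{-\varepsilon}$. There are $n^{o(1)}$ classes, so (C3) holds w.h.p. ∎

### A.7 Proof of Lemma 7

Let $\mathcal K(t)$ be the set of robots halted in $B(z,9R)$ by time $t\le T$. Sources that are not foreign lie within $O(W)$ of $z$. By Lemma 4 and (C1), $\mathcal K(t)\subset B(z,2R)$. For the same reason, a usable robot can halt by time $T$ only in $B(z,2R)$.

By (C2), an active robot in $B(z,9R)$ has no active robot within $R_0$, unless both belong to the seed. So any other robot that joins $\mathcal K$ is linked to an earlier member.

We also use the bound $\beta(1.05)>0.4$. It shows that a calm robot of speed at most $0.1$ stays calm while all other robots are at least $1.05$ away.

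**The seed.** The set $\mathcal K$ is empty until a seed robot halts. The seed robots travel alone through $B(z,9R)$ for longer than $H$, so they are calm at $t_0$.

Lemma 5(ii) now applies. An outsider linked to a halted seed robot would be within $R_0$ of every seed robot, so none can halt there while a seed robot is active.

The three robots stay at their triangle while their schedules move away. By Lemma 2 they have all halted by time $t_0+O(W)$. From then on, $\mathcal K$ is connected.

**The first $M$ windows.** We claim that $\mathcal K$ gains a robot in any such window at whose start $\mathcal K\subset B(z,100w)$. Suppose that it does not.

Choose coordinates in which an edge of its convex hull joins the members $A=(0,0)$ and $A'=(D,0)$, with $D\ge1$ and $\mathcal K\subset\{y\le0\}$. Let $P=(0.5,0.95)$. Every member $Q$ has $|Q|=0$ or $|Q|\ge1$, so

$$
|Q-P|^2\ge|Q|^2-|Q|+|P|^2>1.07^2.
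$$

The same bound holds along the vertical ray above $P$.

By (C3), some usable robot in this window heads within $10^{-5}/w$ of straight down, along a line passing within $0.01$ of $P$. It becomes calm while crossing $B(z,9R)\setminus B(z,3R)$. It stays calm until it reaches a point $P'$ within $0.01$ of $P$.

By Lemma 1(c), from then on it satisfies $e\cdot(p-P')\ge-o(1)$. Within $B(z,101w)$, this keeps its height below $0.97$.

Form a closed curve from four pieces: a path of links from $A$ to $A'$, the vertical segments of height $0.99$ above $A$ and $A'$, and the horizontal segment joining their tops. The upward ray from $P'$ crosses this curve exactly once, so the curve encloses $P'$.

Safety prevents the robot from touching the links or the vertical segments. The height bound prevents it from touching the top. So it is confined while its schedule moves on, and by Lemma 2 it halts within the window. This contradicts our supposition.

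The disc $B(z,100w)$ holds fewer than $M$ robots. After $M$ windows, therefore, $\mathcal K$ reaches distance $d_0$ from $z$.

**The last $J$ windows.** Suppose that $\mathcal K$ reaches distance $d_j$ from $z$ at the start of window $M+j+1$. Then a path of links inside $B(z,d_j+2)$ joins a seed robot to a point $Q$ with $|Q-z|\ge d_j$.

For one of the two arcs of headings, every heading makes an angle of at least $25^\circ$ with the line $zQ$. The lateral offset of $Q$ then exceeds $0.4d_j$. For the interval of offsets on the same side, the path spans the whole lane of every robot in that class.

These robots are far upstream when the window begins, and they cannot pass the path. Each usable one therefore halts during the window and joins $\mathcal K$. By (C3), there are at least $c\rho Td_j/M$ of them.

They are at mutual distance at least $1$. So if $c_1$ is small enough, one of them is at distance at least $d_{j+1}$ from $z$. Its lateral offset and any downstream displacement are $O(d_j)$, and $d_j=o(d_{j+1})$ by (5). So it lies upstream, in a direction within $36^\circ$ of $\nu$.

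After the last window, $\mathcal K$ extends at least $d_J/2$ from $z$ in the direction $\nu$. By (5), $d_J/2>2d+w$. The seed lies at least $d-1>w$ from the tagged route on the other side. ∎

### A.8 Proof of Lemma 8

**Clearance.** Consider the ray $q_l-\lambda f_l$ with $\lambda\ge0$. Its points are at distance at least $1+\frac{\sqrt3}2\lambda$ from $q_{l-1}$ and $q_{l-2}$.

The ray stays at distance at least $1+c$ from all other earlier points of the figure. For points of the strip, this holds because $|q_j-q_l|>1$ and $f_l\cdot(q_j-q_l)>0$.

The remaining polygon vertices lie strictly below the line $q_1q_2$. So only the parts of the rays for $l=3,4$ with height at most $1$ need checking. Take $q_{l-2}$ as the origin. Such a point $P$ has $0<P_x<1$ and $|P-(1,0)|\ge1$. A remaining vertex $Q$ has $|Q|\ge1$ and $Q_y<0$. Hence

$$
|Q-P|^2>|Q|^2-2P_x|Q|+|P|^2\ge|P-(1,0)|^2\ge1.
$$

**Constants.** Put $\delta_l=C_2^{\,l-2}\delta$, with $C_2$ a large constant. Choose $\delta$ so that $\delta_{M'}$ is much smaller than both $c$ and $1/10$. Take $v_0\le\min\{\delta,\eta/2,1/100,k/4\}$, and then take $\iota$ sufficiently small.

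The robots of a pattern have nearly equal speeds, and their arrival times at the figure are separated by a multiple of $\theta n$. So each later robot is alone until it reaches the figure. The tagged robot remains far away, because $n=o(L)$. By (R2), the other tasks have no effect up to time $\theta n$.

**The polygon.** The seed robots move unhindered until their spacing is $1.05$. So they form one cluster before any error reaches $w-1$. By (R3), they follow (1) for as long as this cluster persists. Lemma 5(i) then keeps them within $\delta$ of their vertices forever.

**The strip.** Suppose that all robots before robot $l$ remain forever within $\delta_{l-1}$ of their points. Robot $l$ moves unhindered to within $\delta_{l-1}$ of $q_l-10\delta_{l-1}f_l$. Indeed, its gaps are at least $5\delta_{l-1}$ on the way, and they permit speeds greater than $2v_0$.

At this point its error is parallel to its heading $e$, and it is linked to the polygon's cluster. While it remains in that cluster, it follows (1). Lemma 1(c) then gives

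$$
e\cdot(p-q_l)\ge-11\delta_{l-1}.
$$

Safety also keeps it at distance at least $1-\delta_{l-1}$ from $q_{l-1}$ and $q_{l-2}$. The directions from $q_l$ to these points make angles $\pm30^\circ$ with $f_l$. These three conditions confine it to a region of diameter $O(\delta_{l-1})$ at $q_l$.

So it stays within $\delta_l$ of $q_l$ and never leaves the cluster, whatever the other robots do.

By time $\theta n$, the strip is complete and extends more than $3w$ to each side of the tagged route. Every point of the polygonal line $q_1q_2\cdots q_{M'}$ is then permanently within $0.6$ of a robot. The tagged robot has not yet reached this line, and by (R1) it cannot go around it. So it never arrives. ∎
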